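\documentclass[aps,pre,nofootinbib,reprint,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{result}{Result}
\newcommand\ev[1]{\left\langle#1\right\rangle}
\newcommand\CC{\mathbb C}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\Var{Var}

\begin{document}

\title{Complex spacing ratios outside the unit disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known finite-$N$ formulas for the distribution $P(z)$ of complex spacing ratios in the Ginibre ensemble are analytic functions cut off at $|z|=1$. We ask what they describe when the cutoff is removed. We consider translation-invariant spectra whose correlation functions are entire, cluster rapidly, and obey Gaussian growth and gap bounds. For these we prove that the analytic continuation of $P(z)$ is the density of all further eigenvalues in units of the complex nearest-neighbor spacing, and that it yields the level compressibility through a sum rule. We then show that $P(z)$ determines the number and the relative densities of the components in any finite superposition of independent Ginibre spectra and a Poisson spectrum. In a class of isotropic determinantal processes with entire, rapidly decaying kernels, it singles out the Ginibre process and distinguishes any two real kernels of equal density. Some regularity is needed: without it, the exact Ginibre ratio distribution is compatible with every finite compressibility.
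\end{abstract}

\maketitle

\section{Introduction}

Spectral statistics are commonly divided into short-range and long-range quantities. The former involve a few neighboring eigenvalues and measure level repulsion. The latter involve many eigenvalues and measure the rigidity of the spectrum. The simplest long-range quantity is the level compressibility $\chi$, the variance of the number of eigenvalues in a large region divided by its mean. It equals $1$ for uncorrelated eigenvalues and $0$ in the bulk of the Ginibre ensemble \cite{Ginibre}.

Among the short-range quantities, ratios of spacings \cite{OH,ABGR} have become standard because they can be measured without knowing the spectral density. For complex spectra the relevant ratio was introduced by S\'a, Ribeiro, and Prosen \cite{SRP}. Shift a reference eigenvalue to the origin and order the others by modulus, $|\lambda^{(1)}|<|\lambda^{(2)}|<\cdots$. The complex spacing ratio is
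\begin{align}
  z=\lambda^{(1)}/\lambda^{(2)}\,,
\end{align}
and its probability density $P(z)$ is supported on the unit disk.

For the Ginibre ensemble, Dusa and Wettig \cite{DW} obtained a sequence of approximations $\tilde P^{(N)}(z)$ to the bulk distribution from a pentadiagonal determinant. Akemann \emph{et al.} \cite{Akemann} identified $\tilde P^{(N)}$ as the exact distribution for matrices of size $N$ conditioned to have an eigenvalue at the origin. Kawabata \cite{Kawabata} gave another closed form for it and, starting from the joint densities of \cite{XCR}, derived finite-$N$ results in the classes AI$^\dagger$ and AII$^\dagger$. Each $\tilde P^{(N)}$ is a step function times a rational function, for example
\begin{align}
  \label{eq:N3}
  \tilde P^{(3)}(z)=\Theta(1-|z|)\,\frac{12}\pi\frac{|z|^2|1-z|^2}{(1+|z|^2)^5}\,.
\end{align}
The rational function is regular in the whole plane. Here we ask whether it has a meaning for $|z|>1$, and whether this meaning survives at $N=\infty$.

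The answer to both questions is yes, and it is not special to the Ginibre ensemble. Consider a translation-invariant spectrum that satisfies the clustering, gap, and analyticity conditions (i)--(iii) of Sec.~\ref{sec:setting}. We show that its $P(z)$ continues analytically to a function $F(z)$ on the whole plane, and that for $|z|>1$ this function is the mean density of the points $\lambda^{(j)}/\lambda^{(1)}$ with $j\ge2$. The two closest neighbors therefore carry information on arbitrarily distant eigenvalues. In particular,
\begin{align}
  \label{eq:sumrule}
  \chi=1+\int_{\CC}d^2z\,[F(z)-F(\infty)]\,.
\end{align}
This cannot extend to all spectra, since we also construct point processes with exactly the Ginibre ratio distribution and any prescribed $\chi\ge0$.

The continuation gives access to the inverse problem of recovering an ensemble from $P(z)$. For a superposition of $m$ independent Ginibre spectra, the usual model for an unresolved symmetry, we find $\pi|z|^4[F(z)-F(\infty)]\to-2(m-1)$ at large $z$, whatever the sizes of the sectors. We prove that within this family $P(z)$ determines the sizes as well, even if a Poisson component is added. In the class of isotropic determinantal processes defined in Sec.~\ref{sec:examples}, we prove that only the Ginibre process has the Ginibre ratio distribution, and that two real kernels with the same density and the same $P(z)$ coincide.

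The closest earlier work on the inverse problem that we know of concerns real spectra. Building on \cite{RP,BR}, Giraud \emph{et al.} \cite{GMVA} computed ratio distributions of superposed spectra from $3\times3$ surmises and used them to infer the number and sizes of symmetry sectors from data. Qiu \cite{Qiu} proved that a Poisson and a determinantal component can be recovered from the full law of their superposition, which is much more information than $P(z)$. Our starting point is the standard expression of spacing statistics through J\'anossy densities, applied to ratios in, e.g., \cite{Nishigaki}. We have not found the continuation, the sum rule, or the uniqueness statements in the literature.

Section~\ref{sec:derivation} establishes the continuation. Section~\ref{sec:chi} contains the sum rule and the counterexample, and Sec.~\ref{sec:inverse} the uniqueness results. Open questions are collected in Sec.~\ref{sec:summary}. Each numbered result is stated at the end of the derivation that proves it.

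\section{Derivation of the continuation}
\label{sec:derivation}

\subsection{Removing the step function}
\label{sec:setting}

By a spectrum we mean a simple point process in $\CC$ with a translation-invariant law. Ratios do not change under dilations, so we always fix the density to be $1/\pi$. We write $dA(u)=d^2u/\pi$ and denote by $\rho(X)$ the correlation function of the points $X=(x_1,\dots,x_n)$ with respect to $dA$, so that $\rho(x_1)=1$. Averages $\ev{\cdots}$, and $P(z)$ itself, refer to a typical eigenvalue placed at the origin, i.e., to the Palm measure \cite{DVJ}. The constants $C$ and $C_p$ may change from line to line. They never depend on $n$ or on the points, and $C$ does not depend on $p$.

Our first condition is rapid clustering.
\begin{itemize}
\item[(i)] The correlation functions are continuous, $\rho(X)\le C^n$, and for every $p>0$ the difference $\gamma(u;X)=\rho(u,X)-\rho(X)$ obeys
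\begin{align}
  |\gamma(u;X)|\le C_p\,C^n\bigl(1+\min_i|u-x_i|\bigr)^{-p}\,.
\end{align}
\end{itemize}
By inclusion and exclusion, the absolutely convergent series
\begin{align}
  \label{eq:JR}
  J_R(X)=\sum_{n=0}^\infty\frac{(-1)^n}{n!}\int_{|w_i|^2<R}\prod_{i=1}^ndA(w_i)\,\rho(X,w_1,\dots,w_n)
\end{align}
equals $\rho(X)$ times the probability that, given eigenvalues at $X$, there is no \emph{other} eigenvalue in the disk $|w|^2<R$. This is true whether the points of $X$ lie inside or outside the disk. We abbreviate
\begin{align}
  J(v)=J_{|v|^2}(0,v)\,,\qquad J(u,v)=J_{|v|^2}(u,0,v)\,.
\end{align}
The second condition is a bound on large gaps, and the third is analyticity in one argument.
\begin{itemize}
\item[(ii)] There is a $\kappa>0$ such that $J(u,v)\le Ce^{-\kappa|v|^2}$ for all $u$ and $v$.
\item[(iii)] As a function of the two real coordinates of $u$, $\rho(u,X)$ extends to an entire function on $\CC^2$ of modulus at most $C^n\exp[C(\|u\|^2+\max_i|x_i|^2)]$.
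\end{itemize}

The function $J(v)$ is the probability density of $\lambda^{(1)}$. The function $J(u,v)$ has two readings. For $|u|<|v|$ it is the joint density of $\lambda^{(1)}=u$ and $\lambda^{(2)}=v$. For $|u|>|v|$ the disk of radius $|v|$ contains only the reference eigenvalue. Then $J(u,v)$ is the density for $\lambda^{(1)}=v$ together with an eigenvalue of any rank at $u$. Ties in modulus have probability zero. Substituting $u=zv$ and integrating over $v$, we see that the single function
\begin{align}
  \label{eq:F}
  F(z)=\frac1\pi\int dA(v)\,|v|^2J(zv,v)
\end{align}
satisfies
\begin{align}
  \label{eq:two}
  F(z)=
  \begin{cases}
    P(z)\,, & |z|<1\,,\\[1mm]
    \ev{\sum_{j\ge2}\delta^2\bigl(z-\lambda^{(j)}/\lambda^{(1)}\bigr)}, & |z|>1\,.
  \end{cases}
\end{align}

This argument involves only the eigenvalues as seen from the origin, so it also applies to a Ginibre matrix of size $N$ conditioned to have an eigenvalue there. In that case Eq.~\eqref{eq:F} is Eq.~(2) of \cite{DW} without the factor $\Theta(1-|z|^2)$. The evaluation of the integral in \cite{DW} does not use $|z|<1$. Hence the rational function in $\tilde P^{(N)}$ is, outside the disk, the density of the $N-2$ ratios $\lambda^{(j)}/\lambda^{(1)}$, and its integral over the plane is $N-1$. For Eq.~\eqref{eq:N3} one indeed finds $12\int_0^\infty dt\,t/(1+t)^4=2$.

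\subsection{Analyticity}

For an infinite spectrum we must show that the two lines of Eq.~\eqref{eq:two} are analytic continuations of each other. The integrand of Eq.~\eqref{eq:F} is analytic in the coordinates of $z$, but condition (ii) makes the integral converge only when these coordinates are real.

Write $z=x+iy$. The coordinates of $zv$ are linear in $(x,y)$. By (iii) and Eq.~\eqref{eq:JR}, the function $h_v(x,y)=J(zv,v)$ therefore extends to an entire function on $\CC^2$ with
\begin{align}
  |h_v(x,y)|\le C^2\exp\bigl[C(|x|^2+|y|^2+2)|v|^2\bigr]\,.
\end{align}
Fix a real point $(x_0,y_0)$. In the complex bidisk of radius $1$ around it we have $|h_v|\le Ce^{M|v|^2}$ with $M$ independent of $v$. At real points we have $|h_v|\le Ce^{-\kappa|v|^2}$ by (ii).

We combine these bounds by the two-constants theorem \cite{Ransford}, applied to the upper and lower half disk. It says that if $h$ is holomorphic on the closed unit disk, $|h|\le M_1$ there, and $|h|\le M_0\le M_1$ on $[-1,1]$, then $|h(\zeta)|\le M_0^\vartheta M_1^{1-\vartheta}$ for $|\zeta|\le\epsilon$. The exponent $\vartheta$ depends only on $\epsilon$ and tends to $1$ as $\epsilon\to0$. We use it first in $x$ at real $y$, and then in $y$. This gives
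\begin{align}
  |h_v(x,y)|\le C\exp\bigl\{[M(1-\vartheta^2)-\kappa\vartheta^2]\,|v|^2\bigr\}
  \qquad\text{for }|x-x_0|,|y-y_0|\le\epsilon\,.
\end{align}
For small $\epsilon$ the square bracket is negative. The integral \eqref{eq:F} then converges uniformly in a complex neighborhood of $(x_0,y_0)$ and is holomorphic there. Since $(x_0,y_0)$ was arbitrary, we have shown the following.

\begin{result}
  \label{res:cont}
  Under conditions (i)--(iii), $F$ is real analytic in the whole plane. It is thus the unique analytic continuation of $P$, and for $|z|>1$ it is the mean density of the ratios $\lambda^{(j)}/\lambda^{(1)}$, $j\ge2$.
\end{result}

\subsection{Spectra that satisfy the conditions}
\label{sec:examples}

For the Poisson process $\rho=1$ and $J(u,v)=e^{-|v|^2}$. The conditions hold, and $F=1/\pi$ everywhere.

Next, let $\mathcal D$ be the class of determinantal processes, $\rho(X)=\det K(x_i,x_j)$, with kernel
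\begin{align}
  \label{eq:K}
  K(u,v)=k(|u-v|^2)\,e^{iB\im(u\bar v)}\,,\qquad k(0)=1\,,
\end{align}
where $0\le K\le1$ as an operator on $L^2(dA)$. We require $k$ to be real on the real axis, entire with $|k(s)|\le Ce^{C|s|}$, and to decay faster than any power in some sector $|\arg s|\le\delta$. By Cauchy's formula all derivatives of $k$ then decay faster than any power on the positive axis. Changing the sign of the real parameter $B$ transposes the kernel, so we take $B\ge0$. We call the kernel real if $B=0$.

The Ginibre process, which describes the bulk of the Ginibre ensemble at $N=\infty$, has $k(s)=e^{-s/2}$ and $B=1$. The class $\mathcal D$ also contains free fermions occupying finitely many Landau levels in a magnetic field $B$ \cite{HH}. For $B=0$ it contains the Gaussian kernels $k(s)=e^{-\alpha s}$ with $\alpha\ge1$ and their convex combinations.

To check the conditions we note that $\rho\le1$ by Hadamard's inequality, and that
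\begin{align}
  \gamma(u;X)=-\sum_{i,j=1}^nK(u,x_i)\,\mathcal A_{ij}\,K(x_j,u)\,,
\end{align}
where $\mathcal A$ is the adjugate of the matrix $K(x_i,x_j)$. It is positive semidefinite with diagonal entries at most $1$, so $|\mathcal A_{ij}|\le1$. Now (i) follows from the decay of $k$, and (iii) from its growth bound.

Given eigenvalues at $X$, the remaining ones are determinantal with kernel $K^X=K-K(\cdot,X)K(X,X)^{-1}K(X,\cdot)$ \cite{ST}. The subtracted operator lies between $0$ and $1$ and has rank at most $n$. The trace of $K^X$ on the disk $|w|^2<R$ is thus at least $R-n$. The gap probability is the Fredholm determinant of $1-K^X$ on this disk, which is at most the exponential of minus the trace. Hence $J_R(X)\le e^{n-R}$, which gives (ii).

Finally, consider a finite superposition of independent processes of these types, dilated to have fractions $\mu_i$ of the total density. Both $\rho(X)$ and $J_R(X)$ are sums, over all assignments of the points of $X$ to the components, of products of the corresponding functions of the components. The number of assignments is exponential in $n$, and a component that receives $n_i$ points contributes at most $e^{n_i-\mu_iR}$ to $J_R$. The superposition therefore inherits (i)--(iii).

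\section{Level compressibility}
\label{sec:chi}

\subsection{Sum rule}

We define the compressibility with a smooth, compactly supported real test function $\varphi\ne0$,
\begin{align}
  \label{eq:chi}
  \chi=\lim_{L\to\infty}\frac{\Var\sum_\lambda\varphi(\lambda/L)}{L^2\int dA\,\varphi^2}\,.
\end{align}
Under (i), dominated convergence gives the compressibility equation of liquid-state theory,
\begin{align}
  \label{eq:OZ}
  \chi=1+\int dA(u)\,[\rho(0,u)-1]\,.
\end{align}

We need a bound on the connected function $G(u,v)=J(u,v)-J(v)$. For $|u|\ge2|v|$ all other points in Eq.~\eqref{eq:JR} are at distance at least $|u|/2$ from $u$, so (i) yields
\begin{align}
  \label{eq:G1}
  |G(u,v)|\le C_p(1+|u|)^{-p}e^{C|v|^2}\,.
\end{align}
Letting $u\to\infty$ in (ii) we obtain $J(v)\le Ce^{-\kappa|v|^2}$, and thus $|G(u,v)|\le Ce^{-\kappa|v|^2}$ for all $u$. For $|u|\le2|v|$ we use this last bound as it stands. For $|u|\ge2|v|$ we take its geometric mean with Eq.~\eqref{eq:G1}, with weights chosen to cancel the Gaussians. The weights do not depend on $p$, and therefore
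\begin{align}
  \label{eq:G}
  |G(u,v)|\le C_p(1+|u|+|v|)^{-p}\qquad\text{for all }u,v,p\,.
\end{align}

Set $F(\infty)=\pi^{-1}\int dA(v)\,|v|^2J(v)$. Subtracting this from Eq.~\eqref{eq:F} and integrating over $u=zv$ instead of $v$ gives
\begin{align}
  \label{eq:T}
  F(z)-F(\infty)=\frac{T(1/z)}{\pi|z|^4}\,,\qquad T(a)=\int dA(u)\,|u|^2G(u,au)\,.
\end{align}
The function $T$ is bounded by Eq.~\eqref{eq:G}, so $F(\infty)$ is indeed the limit of $F$. The same bound justifies Fubini's theorem in
\begin{align}
  \int d^2z\,[F(z)-F(\infty)]=\int dA(u)\int dA(v)\,[J(u,v)-J(v)]\,.
\end{align}
Given eigenvalues at $0$ and $u$, exactly one of the infinitely many remaining eigenvalues is closest to the origin, and its density is $J(u,v)/\rho(0,u)$. The inner integral thus equals $\rho(0,u)-1$ for almost every $u$. Comparison with Eq.~\eqref{eq:OZ} gives the sum rule.

\begin{result}
  \label{res:sum}
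  Under conditions (i) and (ii), $F(z)=\ev{|\lambda^{(1)}|^2}/\pi+O(|z|^{-4})$ as $z\to\infty$, and Eq.~\eqref{eq:sumrule} holds. Consequently, two spectra that satisfy (i)--(iii) and have the same $P(z)$ have the same compressibility and the same mean square nearest-neighbor spacing.
\end{result}

\subsection{Compressible spectra with the Ginibre ratio distribution}

We now show that $P(z)$ does not determine $\chi$ for general spectra. We first record $J_R$ for the Ginibre process. Its kernel is $\sum_{j\ge0}\phi_j(u)\overline{\phi_j(v)}$ with $\phi_j(u)=u^je^{-|u|^2/2}/\sqrt{j!}$. These functions are orthogonal on the disk $|w|^2<R$, with squared norms $1-\Gamma(j+1,R)/j!$, where $\Gamma(\cdot,R)$ is the upper incomplete gamma function. The series \eqref{eq:JR} is a Fredholm minor, and Fredholm's formula gives, for points inside or outside the disk,
\begin{align}
  \label{eq:JGin}
  J_R(X)=E(R)\,e^{-\sum_i|x_i|^2}\det\bigl[\ell_R(x_i\bar x_j)\bigr]\,,\qquad
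  E(R)=\prod_{j\ge0}\frac{\Gamma(j+1,R)}{j!}\,,\qquad
  \ell_R(t)=\sum_{j\ge0}\frac{t^j}{\Gamma(j+1,R)}\,.
\end{align}
The gap probability $E$ is an entire function of $R$, and it is known \cite{GHS,Forrester,HKPV} that
\begin{align}
  \label{eq:hole}
  \ln E(R)=-\tfrac14R^2\,[1+o(1)]\qquad\text{as }R\to\infty\,.
\end{align}
The determinant in Eq.~\eqref{eq:JGin} is positive at distinct points. Every nonempty open set of configurations in a disk therefore has positive probability.

Call a triple of Ginibre eigenvalues with centroid $y$ \emph{isolated} if it lies in the disk $|w-y|<1$, the disk $|w-y|<4$ contains no other eigenvalue, and every other eigenvalue $\lambda$ has two neighbors at distance less than $|\lambda-y|-1$. The centroids of distinct isolated triples are at least $3$ apart.

Such triples occur with a positive density $\eta$ with respect to $dA$. Indeed, with positive probability there are three eigenvalues in $|w|<1/2$, no others in $|w|<5$, and at least three within distance $1$ of each point of the circle $|w|=5$. Any eigenvalue with $|\lambda|\ge5$ then has two neighbors within distance $|\lambda|-4<|\lambda-y|-1$.

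Let $\xi_y$ be independent copies of a bounded, nonnegative, integer random variable with mean $1$ and variance $\sigma^2$. Any $\sigma^2\ge0$ can be realized. Replace the isolated triple at $y$ by $\xi_y$ shrunken translates of itself, according to a fixed rule that commutes with translations. We place the copies in $|w-y|<1$, with overall centroid $y$ if $\xi_y\ge1$, and make their diameters smaller than $1$ and smaller than their mutual distances.

Every untouched eigenvalue keeps its two closest neighbors, because they are nearer to it than any of the modified disks. Every copy carries the same three ratios as the original triple. Since $\xi_y$ has mean $1$, the mean number per unit area of eigenvalues with ratio in a given set is unchanged. So are the density and $P(z)$.

On the other hand, the linear statistic in Eq.~\eqref{eq:chi} changes by
\begin{align}
  3\sum_y(\xi_y-1)\,\varphi(y/L)+O(1)\,.
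\end{align}
The error bound is deterministic: first-order Taylor terms cancel around each centroid, and $O(L^2)$ triples contribute $O(L^{-2})$ each. The sum has variance $9\sigma^2\eta L^2\int dA\,\varphi^2$, while the original statistic has variance $o(L^2)$. Hence $\chi=9\sigma^2\eta$.

\begin{result}
  For every $\chi\in[0,\infty)$ there is a translation-invariant spectrum with compressibility $\chi$ whose $P(z)$ is exactly that of the Ginibre process. For $\chi>0$ no such spectrum satisfies all of (i)--(iii).
\end{result}

\section{Reconstruction of the ensemble}
\label{sec:inverse}

\subsection{Expansion at infinity}

Inside the unit disk, correlation functions of all orders contribute to $P(z)$. The advantage of continuing to large $z$ is that there they enter one at a time. Inserting Eq.~\eqref{eq:JR} into Eq.~\eqref{eq:T} and writing $w_i=a\omega_iu$ produces the terms
\begin{align}
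  \label{eq:Tn}
  T_n(a)=\frac{(-|a|^2)^n}{n!}\int dA(u)\,|u|^{2n+2}\int_{|\omega_i|<1}\prod_{i=1}^ndA(\omega_i)\,\gamma(u;0,au,a\omega_1u,\dots,a\omega_nu)\,.
\end{align}
Their sum need not converge, but it is asymptotic. For $|u|\ge2|v|$, the remainder of the series for $G$ after $M$ terms is at most $C_p|v|^{2M}(1+|u|)^{-p}$, with a constant that may depend on $M$. For $|v|\le1$ this follows by applying (i) to the tail of the series. For $|v|\ge1$ it follows by applying Eq.~\eqref{eq:G} to $G$ and (i) to the first $M$ terms. Thus, for $|a|\le1/2$,
\begin{align}
  \label{eq:asym}
  T(a)=\sum_{n<M}T_n(a)+O(|a|^{2M})\,.
\end{align}

For the spectra of Sec.~\ref{sec:examples}, $\gamma$ is a finite sum of products of kernel entries. Each product contains an entry that links $u$ to a point at distance at least $|u|/2$. Derivatives with respect to $a$ and $\bar a$ produce only powers of $|u|$ and derivatives of $k$. Hence $T_n$ is smooth near $a=0$ and can be expanded under the integral sign. It follows that $T$ has an asymptotic expansion, which we regard as a formal power series in $a$ and $b=\bar a$. By Result~\ref{res:cont}, this series is determined by $P(z)$. We use the abbreviation
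\begin{align}
  q=(1-a)(1-b)\,.
\end{align}

\subsection{Superposed spectra}

Consider $m\ge0$ independent Ginibre spectra with density fractions $\mu_1\ge\dots\ge\mu_m>0$ and an independent Poisson spectrum with fraction $\mu_0=1-\sum_{i\ge1}\mu_i\ge0$. Sector $i$ has the kernel $K_i(u,v)=\mu_i\exp[\mu_i(u\bar v-|u|^2/2-|v|^2/2)]$. Connected correlation functions of independent spectra add. Equation~\eqref{eq:OZ} therefore gives $\chi=\mu_0$, and
\begin{align}
  \label{eq:gamma3}
  \gamma(u;0,v)=\sum_{i=1}^m\Bigl[2\re K_i(0,v)K_i(v,u)K_i(u,0)-|K_i(0,u)|^2-|K_i(v,u)|^2\Bigr]\,.
\end{align}
The integrals in Eq.~\eqref{eq:Tn} are Gaussian, and we find
\begin{align}
  \label{eq:T0mix}
  T_0=(1-\mu_0)\left[\frac1{(1-a+ab)^2}+\frac1{(1-b+ab)^2}\right]-m\left(1+\frac1{q^2}\right).
\end{align}
In particular,
\begin{align}
  \label{eq:count}
  \lim_{z\to\infty}\pi|z|^4\,[F(z)-F(\infty)]=-2(m-1+\mu_0)\,.
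\end{align}
The individual $\mu_i$ have dropped out because $\int dA(u)\,|u|^2|K_i(0,u)|^2=1$ at any density. This identity is the Stillinger--Lovett rule for the Coulomb gas \cite{Martin}.

For a single Ginibre spectrum the limit \eqref{eq:count} vanishes, and we can go further. Both $\rho(u,X)$ and $\rho(X)$ are then divisible by $\prod_{i<j}|x_i-x_j|^2$. For $n\ge1$ the integrand of Eq.~\eqref{eq:Tn} thus vanishes at least to sixth order at $a=0$, so that $T_n=O(|a|^8)$. The continued Ginibre distribution therefore obeys
\begin{align}
  \label{eq:tail}
  F(z)-F(\infty)=\frac1\pi\left[\re\frac2{(|z|^2-z+1)^2}-\frac1{|z|^4}-\frac1{|z-1|^4}\right]+O(|z|^{-12})\,,
\end{align}
with leading term $-8/(\pi|z|^6)$.

To recover the $\mu_i$ we use the full angular dependence of $F$. Define
\begin{align}
  \mathcal E(R)=e^{-\mu_0R}\prod_{i=1}^mE(\mu_iR)\,,\qquad S(R)=\mu_0+\sum_{i=1}^m\mu_ie^{\mu_iR}\,,\qquad \ell^0_R(t)=\ell_R(t)-e^R\,.
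\end{align}
Since $\ell_R(0)=e^R$, a point at the origin in Eq.~\eqref{eq:JGin} gives a factor $e^R$ and replaces $\ell_R$ by $\ell_R^0$ for the other points. Now assign $0$, $u$, and $v$ to the components in all possible ways. The result depends on $\arg(u/v)$ only if $u$ and $v$ belong to the same Ginibre sector $i$, and then only through the off-diagonal term of a $2\times2$ determinant. In that term we integrate over $x=\mu_i|v|^2$. We obtain
\begin{align}
  \label{eq:ang}
  F(z)=F_{\rm rad}(|z|)-\frac1\pi\int_0^\infty dx\,x\,e^{-x(1+|z|^2)}\Bigl[\Phi(x)|\ell_x(zx)|^2+\Psi(x)|\ell_x^0(zx)|^2\Bigr]
\end{align}
with some radial function $F_{\rm rad}$ and
\begin{align}
  \Psi(x)=e^x\sum_{i=1}^m\mu_i\,\mathcal E(x/\mu_i)\,,\qquad
  \Phi(x)+\Psi(x)=\sum_{i=1}^m\mathcal E(x/\mu_i)\,S(x/\mu_i)\,.
\end{align}
Here $\Psi$ comes from assignments that put the origin in sector $i$ as well, and $\Phi$ from the others. Both functions are entire and, by Eq.~\eqref{eq:hole}, have Gaussian decay on the positive axis. The integral converges because $\Gamma(j+1,x)\ge j!\,e^{-x}$ bounds both $|\ell_x(zx)|$ and $|\ell^0_x(zx)|$ by $e^{x+|z|x}$.

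We claim that $F$ determines $\Phi$ and $\Psi$. Take two superpositions with the same $F$, and suppose that the differences $\Delta\Phi$ and $\Delta\Psi$ do not both vanish identically. By analyticity there are an integer $d\ge0$ and a pair $(\alpha,\beta)\ne(0,0)$ such that
\begin{align}
  \Delta\Phi(x)=\alpha x^d+O(x^{d+1})\,,\qquad x\,\Delta\Psi(x)=\beta x^d+O(x^{d+1})\,.
\end{align}
Both functions are bounded in modulus by $Cx^d$ on the positive axis. For $z=re^{i\theta}$ and $n\ge1$, the coefficient of $e^{in\theta}$ in $|\ell_x(zx)|^2$ is
\begin{align}
  \sum_{j\ge0}\frac{(rx)^{2j+n}}{\Gamma(j+1,x)\,\Gamma(j+n+1,x)}\,.
\end{align}
For $|\ell^0_x(zx)|^2$ the sum starts at $j=1$. The two sums are at most $e^{2x+2rx}$ times $(rx)^n$ and $(rx)^{n+2}$, respectively.

We take the $n$th Fourier coefficient of the difference of the two expressions \eqref{eq:ang}, multiply by $r^{2d+n+4}$, put $x=s/r^2$, and let $r\to\infty$. The bounds just given allow dominated convergence, and we obtain
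\begin{align}
  0=\int_0^\infty ds\,s^{d+1}e^{-s}\left[\alpha\frac{s^n}{n!}+\beta\frac{s^{n+1}}{(n+1)!}\right]
  =\frac{(d+n+1)!}{n!}\left[\alpha+\beta+\beta\,\frac{d+1}{n+1}\right].
\end{align}
The cases $n=1$ and $n=2$ force $\alpha=\beta=0$. This contradiction proves the claim.

If $\Psi=0$, then $m=0$. Otherwise let $x\to\infty$. By Eq.~\eqref{eq:hole}, the ratio $\mathcal E(x/\mu_i)/\mathcal E(x/\mu_1)$ decays faster than any exponential whenever $\mu_i<\mu_1$. Only the largest sectors survive in the sums, and
\begin{align}
  e^x\,\frac{\Phi(x)+\Psi(x)}{\Psi(x)}=\frac{\mu_0}{\mu_1}+\sum_{i=1}^m\frac{\mu_i}{\mu_1}\,e^{x\mu_i/\mu_1}+o(1)\,.
\end{align}
A finite sum of exponentials with nonnegative exponents is fixed by its values up to $o(1)$. We can thus read off $\mu_0/\mu_1$ and all $\mu_i/\mu_1$ with their multiplicities. Normalization then fixes $\mu_1$.

\begin{result}
  For a superposition of finitely many independent Ginibre spectra and an independent Poisson spectrum, $\chi=\mu_0$ and Eq.~\eqref{eq:count} holds. Two such superpositions with the same $P(z)$ have the same number $m$ of sectors and the same fractions $\mu_0,\mu_1,\dots,\mu_m$.
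\end{result}

\subsection{Determinantal processes}

For a process in $\mathcal D$ we need the formal series of $T$ only up to terms divisible by $b^2$. To this order only $T_0$ contributes. For $n\ge2$ this is clear from the prefactor $(ab)^n$ in Eq.~\eqref{eq:Tn}. For $n=1$ we treat $a$ and $b$ as independent variables in the integrand, which is entire in both. At $b=0$ all kernel entries among the three points $0$, $au$, and $a\omega_1u$ equal $1$. Their $3\times3$ determinant vanishes. So does the $4\times4$ determinant that includes $u$, since three of its rows span a space of dimension at most two. Hence $T_1$ is divisible by $b^2$ as well.

Equation~\eqref{eq:gamma3} with the single kernel \eqref{eq:K} and $s=|u|^2$ gives
\begin{align}
  \label{eq:T0}
  T_0=2\int_0^\infty ds\,s\,k(s)\,k(qs)\,k(abs)\cosh\frac{B(a-b)s}2-\left(1+\frac1{q^2}\right)\int_0^\infty ds\,s\,k(s)^2\,.
\end{align}
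We pass from $(a,b)$ to $(q-1,b)$. This is an invertible change of formal variables, and $ab=b(1-q)+O(b^2)$. The coefficients of $b^0$ and $b^1$ in Eq.~\eqref{eq:T0}, as power series in $q-1$, are thus determined by $P(z)$.

\emph{Real kernels.} For $B=0$ we put $A_n(q)=\int_0^\infty ds\,s^nk(s)k(qs)$ and find
\begin{align}
  T_0=2A_1(q)-(1+q^{-2})A_1(1)+2b\,(1-q)\,k'(0)A_2(q)+O(b^2)\,.
\end{align}
The $A_n$ are holomorphic for $|\arg q|<\delta$, so the two power series determine the two coefficient functions for all $q>0$. The first one tends to $-A_1(1)$ as $q\to\infty$. We therefore know $A_1(q)$ and $k'(0)A_2(q)$. Moreover $k'(0)<0$, because $k(|u|^2)$ is the Fourier transform of a probability density and $-k'(0)$ is a positive multiple of its second moment.

The Mellin transform $\hat k(\zeta)=\int_0^\infty ds\,s^{\zeta-1}k(s)$ is meromorphic in $\CC$. It has at most simple poles, located at $\zeta=-j$ with $j=0,1,\dots$, and the residues are the Taylor coefficients $k^{(j)}(0)/j!$. For $0<\re\zeta<n+1$,
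\begin{align}
  \int_0^\infty dq\,q^{\zeta-1}A_n(q)=\hat k(\zeta)\,\hat k(n+1-\zeta)\,.
\end{align}
Recovering $\hat k$ from these products is a phase-retrieval problem, and we use the periodicity argument familiar from that subject. Let $k_1$ and $k_2$ be real kernels with the same $P(z)$. The meromorphic function $Q=\hat k_2/\hat k_1$ satisfies
\begin{align}
  Q(\zeta)Q(2-\zeta)=1\,,\qquad Q(\zeta)Q(3-\zeta)=\tau\,,\qquad \tau=k_1'(0)/k_2'(0)>0\,.
\end{align}
Dividing the two equations gives $Q(\zeta+1)=\tau Q(\zeta)$. Both transforms have residue $1$ at the origin, so $Q(0)=1$. Then $1=Q(0)Q(2)=\tau^2$, and hence $\tau=1$. It follows that $Q(-j)=1$ for all $j\ge0$. The entire functions $k_1$ and $k_2$ thus have the same Taylor coefficients and are equal.

\emph{The Ginibre process.} Now let a process in $\mathcal D$, with any $B$, have the Ginibre ratio distribution. By Result~\ref{res:sum} it has $\chi=0$. The operator $K-K^2$ is nonnegative, and by Eq.~\eqref{eq:OZ} its continuous kernel equals $\chi$ on the diagonal. So $K$ is a projection. This excludes $B=0$, for the Fourier transform of $k(|u|^2)$ would be continuous, nonzero, vanishing at infinity, and restricted to the values $0$ and $1$.

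For $B>0$ we expand $k$ in $L^2(0,\infty)$ in Laguerre functions,
\begin{align}
  k(s)=\sum_{n\ge0}\nu_n\,BL_n(Bs)e^{-Bs/2}\,,\qquad\sum_n\nu_n^2<\infty\,.
\end{align}
Inserted into Eq.~\eqref{eq:K}, the functions $BL_n(Bs)e^{-Bs/2}$ give the mutually orthogonal projections onto the Landau levels \cite{HH}. The $\nu_n$ are therefore eigenvalues of $K$. Each is $0$ or $1$, and only finitely many are nonzero. We can write $k(s)=f(Bs)e^{-Bs/2}$ with a polynomial $f$, where $f(0)=B\sum_n\nu_n=1$. We also have $f'(0)=-\bar n$, where $\bar n=B\sum_nn\nu_n$ is the mean index of the occupied levels.

With $t=Bs$, the first term of Eq.~\eqref{eq:T0} becomes
\begin{align}
  \frac1{B^2}\int_0^\infty dt\,t\,f(t)f(qt)f(abt)\left[e^{-t(1-b+ab)}+e^{-t(1-a+ab)}\right].
\end{align}
We have $1-b+ab=1-bq+O(b^2)$ and $1-a+ab=q+b$. In terms of the polynomial $g(q)=\int_0^\infty dt\,t^2f(t)f(qt)e^{-t}$, the coefficient of $b$ in $T_0$ is
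\begin{align}
  \label{eq:b1}
  \frac{(1+\bar n)q-\bar n}{B^2}\,g(q)-\frac{1+\bar n-\bar nq}{B^2q^3}\,g(1/q)\,.
\end{align}
For the Ginibre process $f=1$, $B=1$, and $g=2$, so this equals $2q-2q^{-3}$. Two Laurent polynomials with the same Taylor series at $q=1$ are identical. The second term of Eq.~\eqref{eq:b1} contains only negative powers of $q$, and therefore
\begin{align}
  [(1+\bar n)q-\bar n]\,g(q)=2B^2q\,.
\end{align}
Setting $q=\bar n/(1+\bar n)$ gives $\bar n=0$. Only the lowest level is occupied, which means $B=1$ and $k(s)=e^{-s/2}$.

\begin{result}
  The Ginibre process is the only member of $\mathcal D$ that has the Ginibre ratio distribution. Two members of $\mathcal D$ that both have $B=0$ and have the same $P(z)$ have the same kernel.
\end{result}

\section{Summary}
\label{sec:summary}

The step function in the formulas for $P(z)$ separates two statistics that are described by one analytic function. Inside the unit disk this function is the distribution of the complex spacing ratio. Outside it is the density of the remaining eigenvalues in units of the complex nearest-neighbor spacing. We have proved this for the finite-$N$ formulas of \cite{DW} and for infinite spectra that satisfy (i)--(iii), where it leads to a sum rule for the level compressibility. The continued function determines all parameters of a finite superposition of Ginibre and Poisson spectra. In the determinantal class $\mathcal D$ it characterizes the Ginibre process and distinguishes any two real kernels.

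These statements concern exact distributions. Analytic continuation is ill conditioned, and we have no stability estimate for histograms. For data one would instead record the ratios $\lambda^{(j)}/\lambda^{(1)}$ directly. This requires no knowledge of the spectral density, as long as the density is nearly constant over the range considered, and the sum rule for the resulting function does not rely on (iii).

Two questions remain open. We have not shown that $P(z)$ distinguishes all members of $\mathcal D$ once $B\ne0$ is allowed. Nor have we treated the bulk limits of the classes AI$^\dagger$ and AII$^\dagger$. In class AII$^\dagger$ the finite-$N$ joint density is a polynomial times a Gaussian \cite{XCR}, which makes the continuation plausible. In class AI$^\dagger$ the logarithmic correction to the level repulsion \cite{Kawabata} suggests that condition (iii) fails.

\end{document}
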